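# Exploration by Posterior Sampling Is Undecidable for Bernoulli Bandits with Dependent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the randomness of a posterior draw can replace forced exploration in Bernoulli bandits. With independent Beta priors it can: posterior tracking is asymptotically optimal for best-arm identification, and Thompson sampling has logarithmic regret. We ask whether one can recognize the dependent priors under which these rules explore, and prove that no algorithm can. From any two-counter machine we compute a number of arms and a finitely described prior, which may be an arbitrarily small contamination of the uniform prior. The instance is always $(1/2,\dots,1/2,3/4)$. If the machine halts, posterior tracking stops and attains the optimal sample-complexity constant almost surely. Otherwise, with positive probability it never returns to the best arm, and at high confidence levels it can run forever. For Thompson sampling, spike-and-slab priors suffice: the expected regret is sublinear if and only if the machine halts. The proof shows that Bayesian model selection among tied arms can carry out arbitrary computations on the logarithms of the pull counts.

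## 1 Introduction

In fixed-confidence best-arm identification (BAI), a learner samples $K$ arms until it can name the best one with error probability at most $\delta$. Following Chernoff (1959), Garivier and Kaufmann (2016) showed that the optimal expected sample size is asymptotic to $T^\star(\mu)\log(1/\delta)$. Their algorithm tracks an oracle allocation and forces pulls of neglected arms. Ariu and Komiyama (2026) removed the forced pulls for Bernoulli arms with independent Beta priors, by sampling from the oracle allocation of a posterior draw.

A main reason to use a posterior is to share information between arms through a dependent prior. When the sampling plan is fixed and covers all arms, such priors are well understood: a simple support condition guarantees consistency (Freedman, 1963; Schwartz, 1965). One would like a similar criterion when the posterior also chooses the data. We therefore ask:

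*Can one tell, from the prior and the instance, whether posterior randomness sustains exploration?*

### 1.1 Contributions

The answer is no. We reduce the halting problem to this question, for posterior tracking (Theorem 1) and for Thompson sampling (Theorem 2). Hence no condition that an algorithm can check is both necessary and sufficient.

The model is correctly specified, inference is exact, and the prior dominates a multiple of the uniform distribution. The instance has one best arm, a gap of $1/4$, and tied suboptimal arms. For Thompson sampling, the prior only assigns probabilities to statements that each arm is below, at, or above the baseline $1/2$.

The proof has three steps. First, each free parameter of a prior component costs a power of a pull count in the marginal likelihood. We use these costs to make each logarithmic count follow a prescribed piecewise linear function of the others. Second, we design such functions so that the counts simulate a machine despite the reward noise. Third, we arrange that a halting machine forces exploration from every state of the counts, including corrupted ones. This last step gives probability one in the halting case.

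### 1.2 Related work

Posterior tracking was introduced by Tabata et al. (2023), and Ariu and Komiyama (2026) is the closest work to ours. Its analysis uses independence between arms, as does the analysis of Thompson sampling (Thompson, 1933) by Kaufmann et al. (2012). For general priors there are guarantees on average over the prior (Russo and Van Roy, 2014) and at almost every instance (Kalkanlı and Özgür, 2020). Other guarantees require an atom at the true instance (Gopalan et al., 2014; Leike et al., 2016). None of these decides what happens at an arbitrary given instance.

Thompson sampling is known to suffer under some improper priors (Honda and Takemura, 2014), small prior mass (Liu and Li, 2016), and approximate inference (Phan et al., 2019). These works exhibit failures. Our result concerns the possibility of recognizing failure.

Undecidability is known for planning under partial observation (Madani et al., 2003) and for replicator dynamics in games (Andrade et al., 2023). Conditioning itself can be noncomputable (Ackerman et al., 2011). Here, in contrast, every marginal likelihood is an explicitly computable rational number.

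We borrow three ideas. The cost $N^{-1/2}$ per free parameter is that of Schwarz (1978). Coding stacks by real numbers for piecewise linear maps goes back to Moore (1990) and Koiran et al. (1994). Lemma 4 is a stack version of the recursive construction of Hooper (1966), in the reversible style of Kari and Ollinger (2008). Blondel et al. (2001) used Hooper's theorem to prove undecidability of stability.

Sections 2 and 3 give the setting and the algorithms, and Section 4 states the results. Section 5 constructs the priors. Section 6 derives the theorems from three propositions, which are proved in the appendices.

## 2 Setting

Arm $a\in\{1,\dots,K\}$ gives independent Bernoulli rewards with mean $\mu_a$. Let $I_t$ be the arm pulled in round $t$ and $\mathcal F_t$ the history after that round. Write $N_a(t)$, $S_a(t)$ and $\hat\mu_a(t)$ for the pull count, reward sum and empirical mean. Throughout,

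$$\mu=(1/2,\dots,1/2,3/4),$$

and $\star=K$ is the best arm. The regret is $\mathrm{Reg}_T=(T-N_\star(T))/4$.

### 2.1 Priors and oracle quantities

Let $\Pi$ be a prior on $(0,1)^K$, $\Pi_t$ its posterior given $\mathcal F_t$, and $\mathrm{Unif}$ the uniform prior. We use two classes of finitely described priors.

- A **spike-and-slab prior** is a mixture with rational weights over patterns in $\{-,0,+\}^K$. Given the pattern, the coordinates are independent. They are uniform on $(0,1/2)$, equal to $1/2$, or uniform on $(1/2,1)$, respectively.
- A **polynomial prior** is a finite mixture with rational weights. Each component is the law of a polynomial map with rational coefficients, applied to independent Beta variables with integer parameters.

Both classes contain $\mathrm{Unif}$. Under every prior that we use, the best arm is almost surely unique.

Let $\mathrm{kl}$ be the Bernoulli divergence. For $\theta$ with best arm $b$ and a probability vector $w$, set

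$$F(\theta,w)=\min_{j\ne b}\ \inf_{v\in(0,1)}\{w_b\,\mathrm{kl}(\theta_b,v)+w_j\,\mathrm{kl}(\theta_j,v)\},\qquad V(\theta)=\max_wF(\theta,w)=\frac1{T^\star(\theta)}.$$

If the best arm is unique, the maximizer $w^\star(\theta)$ is unique and continuous at $\theta$ (Garivier and Kaufmann, 2016, Theorem 5 and Proposition 6).

## 3 Algorithms

### 3.1 Sampling rules

Both rules pull each arm once. In each later round $t+1$ they draw $\theta_{t+1}\sim\Pi_t$.

- **Posterior tracking** draws $I_{t+1}$ from $w^\star(\theta_{t+1})$.
- **Thompson sampling** pulls the best arm of $\theta_{t+1}$.

We regard sampling as continuing forever, and stopping rules as functions of the resulting path.

### 3.2 Stopping rule

A stopping time $\tau$ with recommendation $\hat a$ is *$\delta$-correct* if, at every instance with a unique best arm, it stops with a wrong recommendation with probability at most $\delta$.

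Let $\tau_\delta$ be the first $t>K$ with $tF(\hat\mu(t),N(t)/t)\ge\beta(t,\delta)$, and recommend the empirical best arm. We use the threshold of Ariu and Komiyama (2026, Proposition 2), which has the form

$$\beta(t,\delta)=6\log(\log(t+1)+1)+c_\delta,\qquad c_\delta\sim\log(1/\delta).$$

It is $\delta$-correct under any sampling rule, by Kaufmann and Koolen (2021, Theorem 7).

## 4 Main Results

A two-counter machine is a finite program that increments, decrements and tests two counters. It is undecidable whether a given machine halts when started with both counters at zero (Minsky, 1967).

### 4.1 Undecidability of stopping and of sublinear regret

**Theorem 1 (Posterior tracking).** *From a two-counter machine $\mathsf M$ one can compute $K$ and an absolutely continuous polynomial prior $\nu$ with the following property. Let $\varepsilon\in(0,1)$, and run posterior tracking at $\mu$ with prior $(1-\varepsilon)\mathrm{Unif}+\varepsilon\nu$.*

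*(a) If $\mathsf M$ halts, then almost surely $\tau_\delta<\infty$ for all $\delta$, and*

$$\limsup_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}\le T^\star(\mu).$$

*(b) If $\mathsf M$ does not halt, then with some probability $p>0$ the best arm is never pulled after initialization. Every $\delta$-correct stopping rule then satisfies $\mathbb P_\mu(\tau=\infty)\ge p-4\delta$.*

**Theorem 2 (Thompson sampling).** *From $\mathsf M$ one can compute $K$ and a spike-and-slab prior $\nu$ with the following property. Let $\varepsilon\in(0,1)$, and run Thompson sampling at $\mu$ with prior $(1-\varepsilon)\mathrm{Unif}+\varepsilon\nu$.*

*(a) If $\mathsf M$ halts, then $\mathrm{Reg}_T=O(\log T)$ almost surely, and $\mathbb E_\mu\mathrm{Reg}_T=o(T)$.*

*(b) If $\mathsf M$ does not halt, then $\liminf_T\mathbb E_\mu\mathrm{Reg}_T/T>0$.*

**Corollary 1.** *Fix a rational $\varepsilon\in(0,1)$. The following questions about the instance $\mu$ are undecidable, given $K$ and a prior $\Pi\ge(1-\varepsilon)\mathrm{Unif}$:*

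1. *For a polynomial prior, does posterior tracking stop almost surely for every $\delta$?*
2. *For a polynomial prior, does the bound in Theorem 1(a) hold almost surely?*
3. *For a spike-and-slab prior, is the expected regret of Thompson sampling sublinear?*

For example, let $\mathsf M$ search for a contradiction in ZFC. If ZFC is consistent, Thompson sampling with the resulting prior has linear regret. By Gödel's second theorem, ZFC cannot prove this.

Forced exploration removes the difficulty. Suppose $o(t)$ forced pulls ensure $N_a(t)/\log t\to\infty$ for every arm. Then inequality (11) below gives $\theta_t\to\mu$ almost surely for all these priors, whether or not $\mathsf M$ halts.

### 4.2 From pull counts to computation

A **program** consists of a finite set $\mathcal R$ of *registers*, a *target* $f_b(s,x)$ for each $b\in\mathcal R$, and an *alarm* $f_\star(s,x)$. Here $s\in\mathbb R$ and $x\in\mathbb R^{\mathcal R}$. These functions are built from linear forms with integer coefficients by sums, differences, maxima and minima. We require $f_b(s,x)\le s/2$ for $b\in\mathcal R$.

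Let $x(\cdot)$ be a nonnegative, nondecreasing, right-continuous path on an interval starting at $s_0\ge2$. It **follows the program with error $C$** if, for every register $b$ and all $s'\le s$ in the interval,

$$x_b(s)\le\max\Big\{x_b(s'),\ \sup_{s'\le r<s}f_b(r,x(r))\Big\}+C\log s,\tag{1}$$

$$x_b(s)\ge\inf_{s-1\le r\le s}f_b(r,x(r))-C\log s\qquad\text{if }s\ge s_0+1.\tag{2}$$

Thus a register approximately records the running maximum of its target. Later, $s$ will be $\log t$ and $x_b$ the logarithm of a pull count.

**Proposition 1 (Programs simulate machines).** *From $\mathsf M$ one can compute a program with the following properties.*

*(a) Suppose $\mathsf M$ halts. Every path that follows the program on $[s_0,\infty)$, with any error, has arbitrarily late unit intervals on which $f_\star(s,x(s))\ge s/2$.*

*(b) Suppose $\mathsf M$ does not halt. There is $z\in(0,1/2)^{\mathcal R}$ such that the following holds for every $C$ and all large $s_0$. Every path that follows the program on $[s_0,s_1]$ with error $C$, and has $\|x(s_0)-s_0z\|_\infty\le3$, satisfies $f_\star(s,x(s))=-s$ throughout.*

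**Proposition 2 (Escape is permanent).** *Let $\Pi\ge c\,\mathrm{Unif}$ for some $c>0$. Almost surely on the event that $N_\star(t)\ge\log^2t$ infinitely often, Thompson sampling has $\mathrm{Reg}_T=O(\log T)$ and posterior tracking has $N(t)/t\to w^\star(\mu)$.*

The proofs are in Appendices C and D.

## 5 Programming the Pull Counts

### 5.1 Construction of the priors

Fix a program. Add a *clock* with index $0$, put $\mathcal C=\mathcal R\cup\{0\}$, identify $s$ with $x_0$, and set $f_0=x_0$.

Each $f_a$ is a difference of two maxima of integer linear forms. This follows by induction from

$$\max(P-Q,\,P'-Q')=\max(P+Q',\,P'+Q)-(Q+Q').$$

We can use the same second term $Q$ for all $a$. Subtracting a large multiple of $\sum_bx_b$ from both terms makes all coefficients negative. We thus compute an integer $D$ and nonempty sets $E_a\subset\{1,\dots,D\}^{\mathcal C}$ with

$$f_a(x)+Q(x)=\max_{k\in E_a}\Big(-\frac12\sum_{b\in\mathcal C}k_bx_b\Big),\qquad a\in\mathcal C\cup\{\star\}.\tag{3}$$

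Give each $b\in\mathcal C$ a *cell* of $R=D|\mathcal C|+4$ arms. Together with $\star$, this makes $K=R|\mathcal C|+1$ arms. Let $n_b(t)$ be the total pull count of cell $b$.

The prior $\nu$ is the equal mixture of components $(a,k)$, with $a\in\mathcal C\cup\{\star\}$ and $k\in E_a$. Those with first index $a$ form *group $a$*.

**Components for Thompson sampling.** In each cell $b$, select $k_b$ arms uniformly at random. The selected arms and $\star$ receive independent uniform means in $(0,1/2)$. All other means equal $1/2$. Then reflect one mean about $1/2$. If $a=\star$, it is that of $\star$. Otherwise it is that of a uniformly chosen selected arm in cell $a$.

**Components for posterior tracking.** Take independent variables $v_b\sim\frac18\mathrm{Beta}(k_b,1)$ for the cells and $\xi_i\sim\mathrm{Unif}(0,1)$ for the arms. Set

$$\omega=\prod_{b\in\mathcal C}v_b^3,\qquad\theta_i=\tfrac12-v_b-\omega\xi_i\quad(i\text{ in cell }b),\qquad\theta_\star=\xi_\star/2.$$

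Then reflect about $1/2$ all means in cell $a$, or the mean of $\star$ if $a=\star$. Given the $v_b$, the law is uniform on a box, so the component is absolutely continuous. The arms in a reflected cell are so close that the oracle spends nearly all its weight on them.

### 5.2 The counts follow the program

View a posterior draw as the choice of a mixture component followed by a draw from it. Call the draw *exploratory* if it comes from $\mathrm{Unif}$ or from group $\star$. Let $\psi_t$ be the probability of this given $\mathcal F_t$.

Let $h_t^+$ and $h_t^-$ be the integrals of the likelihood of arm $\star$ over $(1/2,1)$ and $(0,1/2)$. Put $h_t=h_t^+/h_t^-$.

Let $t_0\ge\max(K,16)$. A sample path is **$A$-regular on $[t_0,t_1]$** if the following hold for all $t$ in that interval.

- **(R1)** For $a\ne\star$, $(S_a(t)-N_a(t)/2)^2\le AN_a(t)\log\log t$.
- **(R2)** For each cell, consider its number of pulls in rounds $t_0+1,\dots,t$, and the number of these that go to its currently least-sampled arm (ties broken by index). Each number lies in $[P/2-A,\,2P+A]$, where $P$ is the sum of the corresponding conditional probabilities.
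- **(R3)** $N_\star(t)+\sum_{r=t_0}^{t-1}\psi_r\le(\log t)^A$.
- **(R4)** At time $t_0$, counts within a cell differ by a factor at most $A$, and $n_0(t_0)\ge t_0/A$.

Write $X\lesssim Y$ if $X\le(\log t)^CY$, where $C$ depends only on the prior and $A$. Write $X\approx Y$ if both directions hold.

**Proposition 3 (Count dynamics).** *On a sample path that is $A$-regular on $[t_0,t_1]$, the functions $x_b(s)=\log n_b(\lfloor e^s\rfloor)$ follow the program on $[\log t_0,\log t_1]$. The error depends only on the prior and $A$. Moreover, with $f_\star$ evaluated at $(\log t,x(\log t))$,*

$$\frac{\psi_t}{1-\psi_t}\gtrsim\frac{h_te^{f_\star}}t,\tag{4}$$

$$q_t:=\psi_t+\mathbb P(I_{t+1}=\star\mid\mathcal F_t)\lesssim(1+h_t)\Big(\frac{e^{f_\star}}t+\frac1{t^2}\Big).\tag{5}$$

The reason is that component $(a,k)$ has marginal likelihood roughly proportional to $\prod_bn_b^{-k_b/2}$. By (3), register $b$ is pulled with probability about $e^{f_b}/t$. Summing over $t$ and taking logarithms gives a running maximum. Appendix B contains the proof.

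## 6 From Count Dynamics to Undecidability

Use the program of Proposition 1 and the priors of Section 5.1. We treat both algorithms together.

### 6.1 The halting case

Consider the event that $N_\star(t)<\log^2t$ for all large $t$. We show that it is null. In this subsection, constants may depend on the sample path.

Take $t_0=\max(K,16)$. For a large enough $A$, condition (R1) holds for all $t$ by the law of the iterated logarithm, (R2) holds by (7), and (R4) is immediate.

Also $\inf_th_t>0$ almost surely, because $h_t$ is eventually constant or tends to infinity. By Lemma 3(iii), an exploratory draw therefore pulls $\star$ with probability $\gtrsim1$. Applying (7) to the pulls of $\star$ gives

$$\sum_{r=t_0}^{t-1}\psi_r\lesssim N_\star(t).$$

So (R3) holds after enlarging $A$, and Proposition 3 applies on $[t_0,\infty)$.

By Proposition 1(a) and (4), there are arbitrarily large $T$ such that $\psi_t\gtrsim t^{-1/2}$ for all $t\in[T,eT]$. This contradicts (R3).

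Hence $N_\star(t)\ge\log^2t$ infinitely often, almost surely. Proposition 2 and bounded convergence give Theorem 2(a).

For posterior tracking, Proposition 2 and continuity give $F(\hat\mu(t),N(t)/t)\to1/T^\star(\mu)$. Since $\beta(t,\delta)=o(t)+c_\delta$, Theorem 1(a) follows.

### 6.2 The non-halting case

Let $z$ be as in Proposition 1(b). For arbitrarily large $t_0$, with $s_0=\log t_0$, there is a history of length $t_0$ in which:

- arm $\star$ has been pulled once;
- the arms in each cell have equal, even counts, with exactly half of their rewards equal to one;
- $|\log n_b(t_0)-s_0z_b|\le3$ for each register, and $n_0(t_0)\ge t_0/2$.

This history has positive probability, since the uniform component gives every arm positive probability in every round. Condition on it.

By the law of the iterated logarithm for the new rewards and by (7), there is $A\ge2$ such that (R1) and (R2) hold forever with probability at least $3/4$. This $A$ does not depend on $t_0$. Condition (R4) holds by construction.

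The expected number of $t\ge t_0$ with $I_{t+1}=\star$ and $q_t\le t^{-3/2}$ is at most $\sum_{t\ge t_0}t^{-3/2}$. For large $t_0$ this is below $1/4$. So, with probability at least $1/2$, (R1) and (R2) hold and no such pull occurs.

On this event, suppose there is a first $t_1\ge t_0$ with $q_{t_1}>t_1^{-3/2}$. Then $N_\star(t_1)=1$ and (R3) holds on $[t_0,t_1]$. Propositions 3 and 1(b) give $f_\star=-\log t_1$ at time $t_1$. Since $h_{t_1}\le3$, inequality (5) gives $q_{t_1}\lesssim t_1^{-2}$. This is a contradiction when $t_0$ is large.

Thus, with some probability $p>0$, arm $\star$ is pulled only once. This proves Theorem 2(b) and the first part of Theorem 1(b).

### 6.3 Failure to stop

Let $(\tau,\hat a)$ be $\delta$-correct, and let $\lambda=(1/2,\dots,1/2,1/4)$. This instance is a limit of instances whose unique best arm is arm $1$. Probabilities of finite-horizon events are continuous in the instance, so $\mathbb P_\lambda(\tau<\infty,\hat a=\star)\le\delta$.

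On histories with one pull of $\star$, the likelihood ratio of $\mu$ to $\lambda$ is at most $3$. Splitting according to whether $\hat a=\star$ gives

$$\mathbb P_\mu(\tau<\infty,\ N_\star(\tau)=1)\le3\delta+\delta.$$

Hence $\mathbb P_\mu(\tau=\infty)\ge p-4\delta$. This completes both theorems. An algorithm for any question in Corollary 1 would decide whether $\mathsf M$ halts. ∎

## 7 Limitations

The number of arms grows with the machine. The priors are built for the reduction, and the failure probability $p$ may be extremely small. The argument uses exact ties among the suboptimal arms, so it is compatible with guarantees at almost every instance.

We prove undecidability at a given instance. We do not treat the question of whether a prior works at all instances simultaneously. Theorem 1(a) is an almost-sure statement, and we do not bound $\mathbb E_\mu\tau_\delta$ in the halting case. Nothing here rules out useful sufficient conditions, or exact criteria for narrower classes of priors.

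## 8 Conclusion

For dependent priors, no algorithm can decide whether posterior randomness sustains exploration at a given Bernoulli instance. This holds arbitrarily close to the uniform prior, for both posterior tracking and Thompson sampling. Slightly more than logarithmic forced exploration restores consistency for all the priors considered.

It remains open whether the number of arms can be fixed, and whether the question is decidable for exchangeable priors.

## A Technical preliminaries

### A.1 Likelihood of a tied arm

For an arm with $N\ge1$ pulls and $S$ successes, let $L(v)=(1+2v)^S(1-2v)^{N-S}$. This is the likelihood of the mean $1/2+v$ relative to $1/2$.

**Lemma 1.** *If $(S-N/2)^2\le N\ell$, then*

$$\log L(v)\le-Nv^2+7\ell\quad(|v|<\tfrac12),\qquad\log L(v)\ge-5Nv^2-7\ell\quad(|v|\le\tfrac14).\tag{6}$$

*Proof.* Put $Z=S-N/2$. Recall that

$$2(p-q)^2\le\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.$$

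Hence

$$\log L(v)=N\,\mathrm{kl}(S/N,\tfrac12)-N\,\mathrm{kl}(S/N,\tfrac12+v)\le\frac{4Z^2}N-2N\Big(v-\frac ZN\Big)^2\le6\ell-Nv^2.$$

For $|v|\le1/4$,

$$\log L(v)=\frac N2\log(1-4v^2)+Z\log\frac{1+2v}{1-2v}\ge-4Nv^2-5|Zv|,$$

and $5|Zv|\le Nv^2+7\ell$. ∎

Under (R1), the integral of $L$ over each of $(-1/2,0)$, $(0,1/2)$ and $(-1/4,0)$ is therefore $\approx N^{-1/2}$.

### A.2 Counts and conditional probabilities

Let $H_t$ count adapted events from a fixed round onward, and let $P_t$ be the sum of their conditional probabilities. Both $2^{H_t}e^{-P_t}$ and $2^{-H_t}e^{P_t/2}$ are nonnegative supermartingales. Ville's inequality gives

$$\mathbb P\big(P_t/2-A\le H_t\le2P_t+A\ \text{ for all }t\big)\ge1-2e^{-A/2}.\tag{7}$$

### A.3 Oracle weights

Parts (i) and (ii) below appear in the proof of Lemma 12 of Ariu and Komiyama (2026).

**Lemma 2.** *Let $\theta$ have a unique best arm $b$ and top gap $\Delta_1$. Write $w=w^\star(\theta)$ and $V=V(\theta)$.*

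*(i) $V\ge\Delta_1^2/(2K)$.*

*(ii) For $j\ne b$, $V\le w_j\,\mathrm{kl}(\theta_j,\theta_b)$ and $V\le w_b\,\mathrm{kl}(\theta_b,\theta_j)$.*

*(iii) If the second largest mean lies in $[0.1,0.9]$, then $w_b\ge1/(25K)$. If $\theta_b$ lies there too, the same bound holds for a second-best arm.*

*(iv) For $\Delta>0$, the arms with $\theta_j\le\theta_b-\Delta$ have total weight at most $2KV/\Delta^2$.*

*Proof.* By Pinsker's inequality, the $j$th term in $F$ is at least $\min(w_b,w_j)(\theta_b-\theta_j)^2/2$. The uniform allocation gives (i). Taking $v=\theta_b$ or $v=\theta_j$ gives (ii). Part (iii) follows from (i), (ii) and the upper bound on $\mathrm{kl}$ above.

For (iv), let $m=2V/\Delta^2$. Reset the weight of each of those arms to $m$, and add $m$ to $w_b$. Every term in $F$ is still at least $V$. By homogeneity and optimality, the new weights sum to at least one. Thus the weight removed was at most $Km$. ∎

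## B Proof of Proposition 3

The *evidence* of a component is its marginal likelihood, with the tied arms normalized as in Appendix A.1.

**Lemma 3.** *Assume (R1) at time $t$. For each algorithm and its prior:*

*(i) If $N_i\approx n_b$ for all arms $i$ in each cell $b$, the evidence of $(a,k)$ is $\approx h_t^\pm\prod_bn_b^{-k_b/2}$. The sign is $+$ if $a=\star$ and $-$ otherwise.*

*(ii) A draw from a component in group $a\in\mathcal C$ pulls the least-sampled arm of cell $a$ with probability $\gtrsim1$. It pulls an arm outside that cell with probability $\lesssim\prod_bn_b^{-2}$.*

*(iii) An exploratory draw pulls $\star$ with probability $\gtrsim\min(1,h_t)$.*

*Proof.* For the spike-and-slab components, each pattern has evidence $\approx h_t^\pm\prod_iN_i^{-1/2}$, the product being over the selected arms. This gives (i). The product is maximized by a pattern that reflects the least-sampled arm of cell $a$. Thompson sampling always pulls the reflected arm. This proves (ii), and (iii) for group $\star$.

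For the polynomial components, $v_b\le|\theta_i-1/2|\le2v_b\le1/4$ in cell $b$. By (6), the likelihood $\mathcal L$ of the tied arms satisfies, uniformly in the $\xi_i$,

$$\exp\Big(-20\sum_bn_bv_b^2\Big)\lesssim\mathcal L\lesssim\exp\Big(-\sum_bn_bv_b^2\Big).$$

Integration gives (i). It also shows that the posterior mean of $\prod_bv_b^4$ is $\lesssim\prod_bn_b^{-2}$.

Because the bounds are uniform in the $\xi_i$, each arm in cell $a$ is best with posterior probability $\gtrsim1$. Lemma 2(iii) gives the first claim in (ii), and (iii) for group $\star$.

If $a\in\mathcal C$, the top two means lie in $[1/2,3/4]$ and differ by at most $\omega$. Thus $V\le6\omega^2$. All arms outside cell $a$ are at least $v_a$ below the best. By Lemma 2(iv), their total weight is at most

$$12K\omega^2/v_a^2\le12K\prod_bv_b^4.$$

This completes (ii).

Finally, the posterior of the uniform component is a product. By Lemma 1, it gives probability $\gtrsim\min(1,h_t)$ to the event that $\theta_\star>1/2$ and all other means lie in $(1/4,1/2)$. On this event either algorithm pulls $\star$ with probability at least $1/(25K)$. ∎

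*Proof of Proposition 3.* Let $\phi_{b,t}$ be the posterior probability of group $b\in\mathcal C$, and set $\Phi_b(t)=\sum_{r=t_0}^{t-1}\phi_{b,r}$.

**Step 1: cells remain balanced.** By (R3), some cell has $n_b(t)\gtrsim t$. So the second probability in Lemma 3(ii) is $\lesssim t^{-2}$, which is summable. Conditions (R2) and (R3) now give

$$n_b(t)\lesssim n_b(t_0)+\Phi_b(t).$$

Let $m_b(t)$ be the smallest count in cell $b$. Every earlier pull of a least-sampled arm found that arm with count at most $m_b(t)$. So there were at most $R(m_b(t)+1)$ such pulls. Lemma 3(ii) and (R2) give $m_b(t)\gtrsim\Phi_b(t)$, and (R4) gives $m_b(t)\gtrsim n_b(t_0)$. Therefore

$$m_b(t)\approx n_b(t)\approx n_b(t_0)+\Phi_b(t).\tag{8}$$

In particular, Lemma 3(i) applies.

**Step 2: the clock keeps time.** Put $x_b=\log n_b(t)$ for $b\in\mathcal C$. By (3) and $f_b\le x_0/2$,

$$\phi_{b,t}/\phi_{0,t}\approx e^{f_b(x)-x_0}\le1\qquad(b\in\mathcal R).$$

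Hence $\phi_{0,t}\approx1-\psi_t$. Now (8), (R3) and (R4) give $n_0(t)\approx t$. The functions $f_a$ are Lipschitz, so we may replace their argument $x_0$ by $\log t$. This yields

$$\phi_{b,t}\approx(1-\psi_t)\,e^{f_b(\log t,\,x(\log t))}/t.\tag{9}$$

**Step 3: running maxima.** For $t'\le t$, (8) gives

$$n_b(t)\lesssim n_b(t')+\sum_{r=t'}^{t-1}\phi_{b,r}.$$

Inserting (9) and taking logarithms proves (1).

By (R3), the sum of $(1-\psi_r)/r$ over $\lfloor e^{s-1}\rfloor\le r<\lfloor e^s\rfloor$ is at least $1/2$ once $s$ exceeds a constant depending on $A$. Then (8) and (9) prove (2). For smaller $s$, enlarge $C$ and use $f_b\le s/2$.

**Step 4: exploratory draws.** By (3), the posterior odds of group $\star$ against group $0$ are $\approx h_te^{f_\star}/t$. This proves (4).

Each of the $R$ clock arms has count $\approx t$. So the uniform component has evidence $\lesssim(h_t^++h_t^-)t^{-R/2}$. Group $0$ has evidence $\gtrsim h_t^-t^{-D|\mathcal C|/2}$. The odds between them are thus $\lesssim(1+h_t)t^{-2}$. All other draws pull $\star$ with probability $\lesssim t^{-2}$, by Step 1. This proves (5). ∎

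## C Proof of Proposition 1

### C.1 A machine that stops from every configuration

A *stack machine* has $d$ stacks over a finite alphabet $\Sigma$, and a set $\mathcal D\subset\Sigma^d$. If the top symbols form $\sigma\in\mathcal D$, it replaces each $\sigma_i$ by a word $\alpha_i(\sigma)$ of length at most two. If $\sigma\notin\mathcal D$ or a stack is empty, it stops. A finite control can be kept on one stack. Configurations may have infinite stacks.

**Lemma 4.** *From $\mathsf M$ one can compute a stack machine with the following properties. If $\mathsf M$ halts, it stops from every configuration. Otherwise it runs forever from some configuration with finite stacks.*

*Proof.* Assume the start state of $\mathsf M$ is not halting. A simulation of $\mathsf M$ occupies the tops of three stacks: two unary counters and a log. There are four operations.

- *Open* pushes markers on the counters and the start state on the log.
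- *Step* executes an instruction and logs the new state and the counter changes. The stack machine stops if this state is halting.
- *Undo* reverses the last logged step.
- *Close* reverses *Open*.

Two more stacks hold tokens $\bullet$ and markers $\#$. The *block* of such a stack is its top run of tokens. Define the recursive procedure $\mathrm{Check}(X,Y)$ on these two stacks:

1. Push $\#$ on $Y$. Open.
2. While $X$ has a token on top: call $\mathrm{Check}(Y,X)$; move a token from $X$ to $Y$; Step.
3. While $Y$ has a token on top: Undo; move a token from $Y$ to $X$; call $\mathrm{Check}(Y,X)$; verify that $X$ has a token on top.
4. Pop $\#$ from $Y$. Close.

The main loop repeatedly calls $\mathrm{Check}(X,Y)$ and then pushes a token on $X$. A further stack holds return addresses. The finite control exchanges the roles of $X$ and $Y$ at each nested call and return. Any unexpected symbol stops the machine.

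The *size* of a call is the initial length $n$ of the block of its first argument. A call of finite size makes nested calls only of sizes below $n$. By induction on $n$, it either stops the machine or returns with all stacks restored. It simulates $n$ steps of $\mathsf M$ from the start state.

If $\mathsf M$ does not halt, the main loop therefore runs forever from stacks holding only bottom markers. If $\mathsf M$ halts in $h$ steps, every call of size $n\in[h,\infty]$ stops the machine.

Suppose that $\mathsf M$ halts in $h$ steps and some run is infinite. Every call begun during this run has size below $h$, returns, and restores the stacks. The run never reaches the main loop, which would make calls of increasing size.

Let $\kappa_0$ be the call in progress at the start, and let $\kappa_1,\kappa_2,\dots$ be the callers recorded on the return stack. Each $\kappa_m$ returns. It leaves line 2 because the calls made there increase in size. It leaves line 3 because the calls made there force the block on $Y$ to be finite.

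Let $n_m$ be the length of the block on the first argument of $\kappa_m$ when it returns. Then $\kappa_{m+1}$ resumes with $n_m$ tokens on top of its stack $Y$. If it resumes in line 2, it adds at least one token there. If it resumes in line 3, it verifies that $X$ already has a token on top. In either case, line 3 moves the whole block to $X$, so $n_{m+1}\ge n_m+1$. If $n_m\ge1$, it also makes a call of size at least $n_m-1$. For large $m$ this is a contradiction. ∎

### C.2 The program

**Coding stacks.** Write $\Sigma=\{2,4,\dots,B-2\}$ with $B$ even, and let $\mathrm{val}(\sigma_1\sigma_2\cdots)=\sum_j\sigma_jB^{-j}$. A real number $Y$ *shows $\sigma$ with tolerance $\eta$* if $BY-\sigma\in[-\eta,1+\eta]$. For $\eta\le1/4$ it shows at most one symbol.

Let $\mathcal Y\subset[0,1]^d$ be the set of vectors that show some $\sigma\in\mathcal D$ with tolerance $1/4$. It is a finite union of disjoint closed boxes. On the box of $\sigma$, define

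$$g_i(Y)=\mathrm{val}(\alpha_i)+B^{-|\alpha_i|}(BY_i-\sigma_i)\in[-\tfrac14,\tfrac54].$$

On exact codes of configurations, $g$ performs one transition.

**Banks.** Let $M=100B^2$. The registers form three *banks* $x^b$, indexed by $b$ modulo $3$. A bank $(u,y_1,\dots,y_d)$ has *scale* $u$ and *content* $Y_i=y_i/u-1$. For $u>0$ and $Y\in\mathcal Y$, put

$$G(u,y)=Mu\,\big(1,\ 1+g_1(Y),\dots,1+g_d(Y)\big).$$

All its coordinates lie in $[Mu/2,3Mu]$. On the cone over the box of $\sigma$, it equals a linear map $G_\sigma$ with integer coefficients.

To extend $G$ to all arguments, set

$$\lambda_{\sigma,i}=B(y_i-u)-\sigma_iu,\qquad e_\sigma=\max_i\max\{0,\ -4\lambda_{\sigma,i}-u,\ 4\lambda_{\sigma,i}-5u\}.$$

Then $e_\sigma$ vanishes on its own cone and is at least $2u$ on the others. On all these cones, the coordinates of $G_\sigma$ are at most $2MBu$. Hence the coordinatewise maximum $\max_{\sigma\in\mathcal D}(G_\sigma-2MBe_\sigma)$ is an extension of the allowed form.

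**Targets.** Define the gate

$$\gamma(s,u)=\min\{s-10Mu,\ 30Mu-s\}.$$

Averaging its two terms with weights $3/4$ and $1/4$ shows that $\gamma\le s/2$. Register $i$ of bank $b$, including the scale register, has target

$$f_{b,i}=\min\{G_i(x^{b-1}),\ \gamma(s,u_{b-1}),\ \gamma(s,Mu_{b-2})\}.$$

**Alarm.** Bank $b$ is *active* if

$$Mu_b\le s\le2M^2u_b,\qquad|u_b-Mu_{b-1}|\le u_b/20,$$

and its content shows some $\sigma\in\mathcal D$ with tolerance $1/8$. It is *nearly active* if

$$Mu_b/2\le s\le3M^2u_b,\qquad|u_b-Mu_{b-1}|\le u_b/10,$$

and its content lies in $\mathcal Y$.

With $\lambda_{\sigma,i}$ evaluated on bank $b$, let

$$\zeta=\min_{b,\ \sigma\in\mathcal D}\ \max_i\ \max\big\{0,\ Mu_b-s,\ s-2M^2u_b,\ 20|u_b-Mu_{b-1}|-u_b,\ -8\lambda_{\sigma,i}-u_b,\ 8\lambda_{\sigma,i}-9u_b\big\},$$

and set $f_\star=100M^2\zeta-s$.

If a bank is active, then $f_\star=-s$. If $f_\star<s/2$, then $\zeta<0.015s/M^2$. For the minimizing bank this gives first $s\le3M^2u_b$ and then $\zeta\le0.045u_b$. So that bank is nearly active.

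### C.3 One step of the simulation

Fix a path that follows the program with error $C$. Implied constants depend only on $C$ and the program. All times below are restricted to the domain of the path.

**Lemma 5.** *Let bank $b$ be nearly active at a sufficiently large time $s'$, and put $u=u_b(s')$.*

*(i) On $[s',9M^2u]$, the registers of banks $b$ and $b-1$ change by $O(\log u)$.*

*(ii) Suppose also that $s'\le6Mu$ and all registers of bank $b+1$ are at most $Mu/2$ at time $s'$. Then*

$$x^{b+1}(s)=G(x^b(s'))+O(\log u),\qquad20Mu\le s\le9M^2u.\tag{10}$$

*Proof.* (i) As long as neither of the two scales has grown by one percent,

$$30Mu_{b-1}\le34u\le s\le10M^2u_b.$$

Thus $\gamma(s,u_{b-1})\le0$ and $\gamma(s,Mu_b)\le0$. The first gate bounds the targets of bank $b$, and the second bounds those of bank $b-1$. By (1), these registers grow by at most $C\log s$, up to and including the first time a scale has grown by one percent. Both scales are at least a fixed multiple of $s'$, so that time does not occur in the interval.

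(ii) By (i) and Lipschitz continuity, $G(x^b(r))=G(x^b(s'))+O(\log u)$ throughout the interval. Since the coordinates of $G(x^b(s'))$ are at least $Mu/2$, inequality (1) gives the upper bound.

For $r\in[20Mu-1,20Mu]$, both gates of bank $b+1$ exceed $4Mu$. Its targets there equal $G(x^b(r))$. Inequality (2) and monotonicity give the lower bound. ∎

### C.4 Proof of part (a)

Suppose the conclusion fails. Then every late unit interval contains a time at which some bank is nearly active. Start at such a time $r_0$, taken large, and label that bank $0$.

Suppose bank $j$ is nearly active at $r_j$, with scale $U_j$ and content $Y^j$. Choose $r_{j+1}\in[5M^2U_j,5M^2U_j+1]$ at which some bank is nearly active. By Lemma 5(i), banks $j$ and $j-1$ still have scales at most $1.01U_j$, so neither qualifies. It is therefore bank $j+1$. The definition of nearly active gives

$$U_{j+1}\ge MU_j/1.1,\qquad r_{j+1}\le6MU_{j+1}.$$

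For $j\ge2$, bank $j+1$ is the same as bank $j-2$. Its registers were at most $2U_{j-2}$ at time $r_{j-2}$. By two applications of Lemma 5(i), they are below $MU_j/2$ at time $r_j$. So (10) applies, and

$$Y^{j+1}=g(Y^j)+o(1).$$

The set of limit points of $(Y^j)$ is thus a nonempty subset of $\mathcal Y$ that $g$ maps into itself. In particular, $g$ has an infinite orbit in $\mathcal Y$.

For a real $Y$, define a finite or infinite word $W(Y)$ recursively. It is empty if $Y$ shows no symbol with tolerance $1/4$. It equals $\sigma W(BY-\sigma)$ if $Y$ shows $\sigma$. On $\mathcal Y$,

$$W(g_i(Y))=\alpha_i\,W(BY_i-\sigma_i).$$

The words along the infinite orbit therefore form an infinite run of the stack machine. This contradicts Lemma 4. ∎

### C.5 Proof of part (b)

Let $\bar Y^j$ be the codes along the infinite run from finite stacks given by Lemma 4. They show their top symbols with tolerance zero.

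Set $s_j=M^js_0$ and $U_j=2s_j/(3M)$. Define $z$ through $s_0z$, as follows. Bank $0$ has scale $U_0$ and content $\bar Y^0$, and all other registers equal $U_0/M$.

We prove three statements at time $s_j$ by induction. The $o(1)$ terms are uniform in $j$ as $s_0\to\infty$.

- Banks $j$ and $j-1$ have scales $U_j(1+o(1))$ and $(U_j/M)(1+o(1))$.
- The content $Y^j$ of bank $j$ equals $\bar Y^j+o(1)$.
- Bank $j-1$ has registers at most $3U_j/M$, and bank $j+1$ has registers at most $U_j$.

They hold at $j=0$. If they hold at $j$, Lemma 5(i) shows that bank $j$ is active throughout $[s_j,s_{j+1}]$, and it propagates the third statement. Lemma 5(ii) shows that the next scale has additional relative error $O(\eta_j)$, and that

$$Y^{j+1}=g(Y^j)+O(\eta_j),\qquad\eta_j=\frac{\log U_j}{U_j}.$$

The errors in the scales are summable, with sum $o(1)$.

For the contents, fix a stack. Let $H_j$ be its height after $j$ transitions, and let $\epsilon_j$ be the error in its code. The slope of $g$ in this coordinate is $B^{H_j-H_{j+1}}$. Hence

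$$B^{H_{j+1}}\epsilon_{j+1}=B^{H_j}\epsilon_j+O(B^{H_{j+1}}\eta_j).$$

Since $1\le H_j\le H_0+j$ and $M>B$,

$$|\epsilon_j|=O\Big(\sum_{i\ge0}B^i\eta_i\Big)=O\Big(\frac{\log s_0}{s_0}\Big).$$

This closes the induction. Some bank is always active, so $f_\star=-s$ throughout. ∎

## D Proof of Proposition 2

**Step 1: frequently sampled arms have accurate draws.** The integral of $v^S(1-v)^{N-S}$ over $(0,1)$ is at least its maximum divided by $N+1$. Together with $\Pi\ge c\,\mathrm{Unif}$ and Pinsker's inequality, this gives

$$\Pi_t\big(|\theta_a-\hat\mu_a(t)|>\eta\big)\le c^{-1}(t+1)^Ke^{-2\eta^2N_a(t)}.\tag{11}$$

Call an arm *heavy* at time $t$ if $N_a(t)\ge A_0\log t$, and *light* otherwise. Take the constant $A_0$ large. By the strong law and Borel–Cantelli, almost surely all late draws are within $0.01$ of $\mu$ on every heavy arm. Up to time $t$ there are only $O(\log t)$ pulls of light arms.

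Let $T$ be large with $N_\star(T)\ge\log^2T$. Then $\star$ is heavy throughout $[T,2T]$.

**Step 2: Thompson sampling.** In this interval, every pull goes to $\star$ or to a light arm. Hence $N_\star(2T)\ge T-O(\log T)\ge\log^2(2T)$. By induction, $\star$ stays heavy forever, and the regret is logarithmic.

**Step 3: the oracle favors light arms.** Suppose $\star$ is heavy, the draw is accurate on heavy arms, and some arm is light. We claim that the light arms have total oracle weight at least a constant $c_K>0$.

Let $j$ be the light arm with the largest drawn mean. The best arm of the draw is $j$ or $\star$. Lemma 2(ii) gives

$$w_j\ge V/\mathrm{kl}(\theta_j,\theta_\star)\ge V/2.$$

This proves the claim unless $V<10^{-4}/K$. In that case the top gap is below $0.02$, by Lemma 2(i).

- If $\theta_j>0.9$, Lemma 2(iv) with $\Delta=0.1$ bounds the total weight of the heavy arms by $0.02$.
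- If $\theta_j\le0.9$, the top two means lie in $[0.7,0.9]$, and $\theta_j$ is one of them. Lemma 2(iii) gives $w_j\ge1/(25K)$.

This proves the claim.

**Step 4: posterior tracking.** By Step 3 and the strong law for bounded martingale differences, only $o(T)$ rounds in $[T,2T]$ have a light arm. In the other rounds, Lemma 2(i) and (ii) bound every oracle weight below by a positive constant. So all counts at time $2T$ are at least a fixed multiple of $T$. Repeating the argument on successive doubling intervals shows that all counts grow linearly.

Inequality (11) now gives $\theta_t\to\mu$ almost surely. Continuity of $w^\star$ and the martingale strong law give $N(t)/t\to w^\star(\mu)$. ∎
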